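# Learning Real-valued Functions from Reinforcement at Nearly the Supervised Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Gullapalli's stochastic real-valued (SRV) unit learns a function from scalar evaluations of its outputs, and uses a prediction of the evaluation to decide how widely to search. We prove that this idea, suitably implemented, makes reinforcement almost as effective as supervision. We give a Gaussian unit with $d$ weights that receives one evaluation per trial. When the target is linear and earns the maximal evaluation, the unit's expected squared error, summed over all time, is $O(\log d)$ under conditions on curvature and noise. The inputs are arbitrary, and the evaluation function is unknown, need not be concave, and may change on every trial. With $m$ outputs the bound is $O(m^2+m\log d)$, and the term $m^2$ is necessary. In contrast, a linear unit that fixes its variance before seeing the input can be forced to incur total error $\Omega(\sqrt{T/\log T})$ in $T$ trials. Finally, for every class of scalar target functions, and for concave evaluations that attain their maximum of 1 at the target, we show that observing one evaluation per trial is as good as observing the whole evaluation function, up to a factor $O(\log^3T)$.

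## 1. Introduction

In the associative reinforcement learning tasks of Barto and Anandan [2], a system must discover the best output for each input while being told only how good its actual output was. Gullapalli [10] studied such tasks with real-valued outputs. His SRV unit draws its output from a Gaussian distribution whose mean estimates the best output and whose width shrinks as the predicted evaluation approaches its maximum. He proved convergence for finitely many linearly independent inputs, after replacing the prediction by a second evaluation from the environment and the adaptive width by a fixed schedule. He suggested that linear independence should be unnecessary, and that the use of predicted outcomes deserved further study.

Two questions lie behind that work. How much is lost when a real-valued function is taught by evaluation instead of by example? And what does a learner gain by predicting its evaluation? We answer both for tasks in which the maximal evaluation can be attained. Theorem 1 shows that a unit of the SRV type comes within a factor $O(\log d)$ of the supervised LMS rule. Theorem 2 shows that this is impossible when the width of the search ignores the current input. Theorem 3 shows that the cost of reinforcement remains polylogarithmic for every class of scalar functions.

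Several lines of work bear on these results. Werfel, Xie, and Seung [19] compared output perturbation with gradient descent for linear networks with Gaussian inputs, using a second, unperturbed evaluation as a baseline. With one evaluation and arbitrary inputs, Vemula, Sun, and Bagnell [18] obtained regret $O(T^{3/4})$ for squared error, independently of $d$. Saha et al. [14] showed that the optimal regret for unknown convex Lipschitz losses is $\min\{\sqrt{dT},T^{3/4}\}$, up to logarithms. Second-order methods for bandit convex optimization give regret of order $\mathrm{poly}(d)\sqrt T$ [1, 16]. These bounds hold whether or not the maximum can be attained, and we do not improve them in that generality. When it can be attained, our bound replaces their polynomial growth in $T$ by a constant, at a cost logarithmic in $d$. We know of no earlier bound for these tasks that is polylogarithmic in both $d$ and $T$.

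Exploration governed by a predicted loss also underlies the small-loss bounds of Foster and Krishnamurthy [7], which Yin, Qin, and Zhang [21] extended to continuous outputs. That extension requires a model class containing the entire mean evaluation function, and its cost is inversely proportional to a smoothing width. We model only the best output. Contextual search [12] attains very small total error, but the learner there is told the sign of its error. For finitely many outputs, the price of learning from evaluations can be linear in their number [5], so a small price for a continuum of outputs is not obvious.

Our unit uses the one-point gradient estimate [6, 20], the matrix exponentiated gradient update [17], and projection in a changing metric [11]. The new step is to couple the two learning processes, by using the logarithm of the predictor's weight matrix as the metric in which the mean is updated. One potential function then controls both processes, with no separation of time scales.

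We first define the tasks, then present the algorithm and its main theorem. Lower bounds and general function classes follow. The proofs are in the Appendix.

## 2. Associative reinforcement learning

On trial $n$ the environment chooses an input, a target $\beta_n\in\Re^m$, and a distribution of reinforcement for each possible output. These choices may depend on all earlier trials. The learning system sees only the input. It draws an output $z_n\in\Re^m$ and receives one number $r_n\le1$. We work with the *shortfall* and its regression function,

$$Y_n=1-r_n\ge0,\qquad \ell_n(z)=E\{Y_n\mid z_n=z\},$$

where the expectation is also conditional on the past and on the environment's current choices. The target minimizes $\ell_n$. No input need ever recur, and the functions $\ell_n$ on different trials need not be related.

Until Section 5, the input is an $m\times d$ matrix $X_n$, and a parameter vector $\theta\in\Re^d$ proposes the output $X_n\theta$. A single unit has $m=1$ and $X_n=x_n^{\mathsf T}$. A block-diagonal $X_n$ describes $m$ units with separate inputs and weights that share one reinforcement signal. We call a task *realizable* if there is a fixed $\theta^*$ with $\|\theta^*\|\le1$ and $\ell_n(X_n\theta^*)=0$ for all $n$.

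Our standard of comparison is supervised learning, in which $\beta_n$ is revealed after each trial. For inputs of norm at most 1 and targets $\beta_n=x_n^{\mathsf T}\theta^*$, the LMS rule has total squared error at most $\|\theta^*\|^2\le1$ [4].

## 3. The algorithm

The unit keeps a vector $\theta_n$ and a positive definite $d\times d$ matrix $W_n$, starting from $\theta_1=0$ and $W_1=I/d$. It has four constant parameters $c,K,\rho,\alpha$. Given $X_n$, it computes a mean, a predicted shortfall, and an output:

$$\mu_n=X_n\theta_n,\qquad v_n=\operatorname{tr}(X_nW_nX_n^{\mathsf T}),\tag{1}$$

$$z_n=\mu_n+\sigma_n\xi_n,\qquad \sigma_n^2=cv_n/m,\qquad \xi_n\sim N(0,I_m).\tag{2}$$

On receiving the reinforcement, it forms the clipped relative error of its prediction,

$$\delta_n=\min\{Y_n/v_n,\,K\}-1.\tag{3}$$

This one number drives both updates. The predictor is updated by

$$W'=\exp(\log W_n+\rho\,\delta_nX_n^{\mathsf T}X_n),\qquad W_{n+1}=\frac{W'}{\max\{1,\operatorname{tr}W'\}}.\tag{4}$$

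Writing $P_n=mI-\log W_n$, the mean is updated by

$$\theta'=\theta_n-\alpha\,\delta_nP_{n+1}^{-1}X_n^{\mathsf T}(z_n-\mu_n),\qquad
\theta_{n+1}=\arg\min_{\|\theta\|\le1}(\theta-\theta')^{\mathsf T}P_{n+1}(\theta-\theta').\tag{5}$$

If $X_n=0$, the unit outputs 0 and changes nothing. The main cost of a trial is one eigendecomposition of order $d$.

To see the connection with the SRV unit, put $\hat r_n=1-v_n$. Before clipping, $\delta_n=(\hat r_n-r_n)/(1-\hat r_n)$. The mean therefore moves toward outputs that did better than predicted, and the width vanishes as $\hat r_n\to1$.

The width matters for the following reason. If it is much smaller than the current error, one evaluation says little about the direction of that error. If it is much larger, the search itself is costly. In both cases, however, the predicted shortfall is badly wrong, and (4) makes progress. When the prediction is about right, the width matches the error, and (5) makes progress.

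### Assumptions

We assume that the following hold on every trial, with known constants $0<\kappa\le1/2$ and $h\ge1$.

**A1** The operator norm of $X_n$ is at most 1, and $\|\beta_n\|\le1$.

**A2** The function $\ell_n$ is continuously differentiable, and for all $z$,

$$\|\nabla\ell_n(z)\|\le\|z-\beta_n\|,\qquad
\langle\nabla\ell_n(z),z-\beta_n\rangle\ge2\kappa\|z-\beta_n\|^2\,\mathbf 1\{\|z\|\le2\}.$$

This is a quantitative strengthening of the unimodality assumed in [10]. It requires a nondegenerate peak, but neither symmetry nor concavity. For example, it admits the bounded evaluation $\exp(-\|z-\beta_n\|^2/2)$.

**A3** For all $z$, $E\{Y_n^2\mid z_n=z\}\le h\,\ell_n(z)^2$.

Deterministic evaluations satisfy this with $h=1$. It also allows noise comparable in size to the shortfall. Other bounded noise is treated in Section 4.

We set

$$c=\frac{\kappa^3}{5},\qquad K=\frac{448000\,hm}{\kappa^{10}},\qquad \rho=\frac1K,\qquad \alpha=\frac{25m\rho}{\kappa^5}.\tag{6}$$

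These constants are chosen to keep the proof short and are not recommendations for practice.

**Theorem 1** *Under A1–A3, for every $T$ and every fixed $\theta^*$ with $\|\theta^*\|\le1$, the unit (1)–(6) satisfies*

$$E\sum_{n=1}^TY_n\le K(m+\log d+4)+\frac{28000\,m}{\kappa^9}\,E\sum_{n=1}^T\ell_n(X_n\theta^*).\tag{7}$$

*In a realizable task,*

$$E\sum_{n=1}^\infty\|z_n-\beta_n\|^2\le\frac{2K}{\kappa}(m+\log d+4),\tag{8}$$

*and consequently $z_n-\beta_n\to0$ with probability 1.*

For a single unit with fixed $\kappa$ and $h$, the right side of (8) is $O(1+\log d)$. This includes the whole cost of exploration.

## 4. Discussion

The following observations describe the scope of Theorem 1 and show which of its features are necessary.

**1.** The inputs need not be independent, either linearly or statistically, and the targets need not be linear. If $\ell_n(\beta_n)=0$, then A2 gives $\ell_n(X_n\theta^*)\le\frac12\|X_n\theta^*-\beta_n\|^2$. By (7), a single unit then comes within a constant factor of the best least-squares fit in the unit ball, plus $O(1+\log d)$. This is an approximate form of the behavior anticipated in [10].

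**2.** The width must respond to the input. Call a single unit *input-blind* if it outputs $\theta_n^{\mathsf T}x_n+\sigma_n\xi_n$, where $\xi_n$ is standard normal and $\theta_n,\sigma_n$ are arbitrary functions of the trials before $n$. This covers every variance schedule and every learned variance shared by all inputs, combined with any deterministic rule for updating the weights.

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. Let $T$ be sufficiently large and $d=\lceil64\log(2T)\rceil+1$. For every input-blind unit there is a realizable task, satisfying A1–A3 with $\kappa=1/18$ and $h=3$, in which*

$$E\sum_{n=1}^TY_n\ge c_0\sqrt{T/\log T}.$$

On every realizable task with these parameters, the unit of Section 3 has total expected shortfall $O(\log\log T)$.

**3.** Assumption A3 can be dropped when $r_n\in[0,1]$, at a cost. Give the unit $Y_n+\nu$ in place of $Y_n$. Since

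$$E\{(Y_n+\nu)^2\mid z_n=z\}\le\ell_n(z)+2\nu\ell_n(z)+\nu^2\le(1+1/\nu)(\ell_n(z)+\nu)^2,$$

the shifted task satisfies A3 with $h=1+1/\nu$. Take $m=1$, $d\ge2$, and $\nu=\sqrt{(\log d)/T}$. In realizable tasks, (7) then gives total expected shortfall $O(\sqrt{T\log d}+\log d)$. The next result shows that the factor $\sqrt T$ here and the term $m^2$ in Theorem 1 are both unavoidable.

**Proposition 1** *There is an absolute constant $c_0>0$ such that the following hold for every learning system.*

*(a) For all large $m$ and $d=m$, some realizable task satisfying A1–A3 with $\kappa=1/2$ and $h=3$ forces total expected shortfall at least $c_0m^2$.*

*(b) For $m=1$ and $d\ge\sqrt T$, some realizable task with $r_n\in\{0,1\}$, satisfying A1 and A2 with an absolute constant $\kappa$, forces expected shortfall at least $c_0\sqrt T$ in $T$ trials.*

Part (a) is a counterpart of Shamir's lower bound for derivative-free optimization [15]. Since the inputs can be padded with zeros, it shows that Theorem 1 has the optimal order whenever $\log d\le m\le d$.

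**4.** If the number of trials $T$ is known and $d>mT$, then $\log d$ can be replaced by $\log(mT)$. Start from $W_1=I/(mT)$, and take the traces of $W_n$ and $W'$ over any subspace of dimension $mT$ containing the rows of the inputs seen so far. These matrices act as multiples of the identity on the orthogonal complement of those rows. The choice of subspace is therefore immaterial, and the proof is unchanged.

## 5. Arbitrary classes of functions

Theorem 1 relies on linear targets and on curvature at the peak. For concave evaluations of a scalar output, neither is needed if we disregard the cost of computation.

Let $F$ be any nonempty class of functions from an input set to $[0,1]$, and fix $\gamma\in[1,2]$. A *concave task for $F$* has outputs in $[0,1]$ and satisfies the following.

**B1** There is a fixed $f\in F$ with $\beta_n=f(x_n)$ for all $n$.

**B2** Each $\ell_n$ is convex, and $0\le Y_n\le|z_n-\beta_n|^\gamma$.

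The cases $\gamma=1$ and $\gamma=2$ cover Lipschitz and smooth evaluations. The evaluation may be arbitrarily flat on either side of the target.

We recall the sequential fat-shattering dimension [13]. Consider a complete binary tree whose internal nodes carry pairs $(x,s)$. The tree is *$\epsilon$-shattered* if, for every path, some $f\in F$ has $f(x)\ge s+\epsilon/2$ wherever the path turns right and $f(x)\le s-\epsilon/2$ wherever it turns left. Let $\operatorname{fat}_\epsilon(F)$ be the supremum of the depths of such trees, and put

$$D_T(F)=\sup_{\epsilon>0}\ \epsilon^\gamma\min\{T,\operatorname{fat}_\epsilon(F)\}.$$

Let $R_T(F)$ be the minimax expected total shortfall over $T$ trials of a concave task for $F$. Let $R_T^{\rm full}(F)$ be the same quantity when a teacher also reveals the whole function $\ell_n$ after each trial.

**Theorem 3** *There is an absolute constant $C$ such that, for every $F$, $\gamma\in[1,2]$, and $T\ge2$,*

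$$\tfrac14D_T(F)\le R_T^{\rm full}(F)\le R_T(F)\le2+C\,D_T(F)\log^3T.$$

The learner in the proof again chooses a center and a width for each input. Attainability of the maximum is essential to the comparison. Without it, the regret for linear functions in high dimension is of order $T^{3/4}$ under reinforcement and $\sqrt T$ under full information [14].

## 6. Conclusion

We have shown that when the best output earns a known maximal evaluation, and the noise shrinks with the error, real-valued functions can be learned from one evaluation per trial at the supervised rate, up to logarithmic factors. For linear functions this is achieved efficiently by letting a predicted evaluation control the search, as the SRV design proposed. No input-blind unit can do the same.

Our unit is not the original SRV algorithm, since its predictor is quadratic and its updates are normalized. We have not tested it in simulation. We do not know whether the factor $\log d$ is necessary, or whether an efficient linear unit can handle all the concave evaluations of Section 5.

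## Appendix

### A. Proof of Theorem 1

We begin with an observation and three lemmas. Fix $\theta^*$ and a trial with $X_n\ne0$, and drop the index $n$. Expectations are conditional on everything determined before $\xi$ is drawn. By construction, $\operatorname{tr}W\le1$, $P\succeq mI$, $0<v\le1$, and $\|\mu\|\le1$. Let $q=X\theta^*$ and

$$S=E\|z-\beta\|^2=\|\mu-\beta\|^2+cv.$$

**Observation** We have

$$E\langle\nabla\ell(z),z-\beta\rangle\ge\kappa S,\qquad
\frac{\kappa S}2\le E\ell(z)-\ell(\beta)\le\frac S2,\qquad
\kappa\|q-\beta\|^2\le\ell(q)-\ell(\beta).\tag{9}$$

To see this, integrate A2 along the segment from $\beta$ to $z$. This gives $0\le\ell(z)-\ell(\beta)\le\frac12\|z-\beta\|^2$ everywhere, and $\ell(z)-\ell(\beta)\ge\kappa\|z-\beta\|^2$ for $\|z\|\le2$. The event $\Omega=\{\|\sigma\xi\|\le1\}$ implies $\|z\|\le2$. Moreover,

$$\Pr(\Omega^c)\le cv\le\tfrac12,\qquad E\{\|\sigma\xi\|^2\mathbf 1_{\Omega^c}\}\le E\|\sigma\xi\|^4\le3c^2v^2\le cv/2.$$

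Since $\Omega$ is symmetric in $\xi$, it follows that $E\{\|z-\beta\|^2\mathbf 1_\Omega\}\ge S/2$, which yields (9).

We measure everything in units of the predicted shortfall:

$$y=\frac Yv,\quad \hat y=\min\{y,K\},\quad \bar y=Ey,\quad p=E\hat y,\quad t=\frac{\|q-\mu\|^2}v,\quad \lambda=\frac{\ell(q)}v.$$

Let $\zeta$ be the standard normal component of $\xi$ in the direction of $q-\mu$ (any direction if $q=\mu$). Put

$$G=500m/\kappa^7,\qquad N=56G/\kappa,\qquad H=16h/\kappa^2,$$

so that $K=HN$ and $G=4c\alpha^2/(m\rho^2)$. The potential function is

$$\Phi_n=(\theta^*-\theta_n)^{\mathsf T}P_n(\theta^*-\theta_n)+4\operatorname{tr}W_n\ \ge0.$$

**Lemma 1**

$$\frac{\Phi_{n+1}-\Phi_n}{\rho v}\le\delta(4-t)+4\rho\delta^2+\sqrt{Gt}\,\delta\zeta+\frac{\rho G}{4m}\delta^2\|\xi\|^2.\tag{10}$$

**Proof:** The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Since $0\preceq X^{\mathsf T}X\preceq I$, convexity gives $\exp(\rho\delta X^{\mathsf T}X)\preceq I+(e^{\rho\delta}-1)X^{\mathsf T}X$. As $|\rho\delta|\le1$, we obtain

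$$\operatorname{tr}W'\le\operatorname{tr}W_n+(\rho\delta+\rho^2\delta^2)v.$$

Let $s=\max\{1,\operatorname{tr}W'\}$ and $u=\theta^*-\theta_n$. Then

$$P_{n+1}=P_n-\rho\delta X^{\mathsf T}X+(\log s)I,\qquad \operatorname{tr}W_{n+1}=\operatorname{tr}W'-(s-1).$$

Using $Xu=q-\mu$ and $\|u\|^2\log s\le4(s-1)$, we get

$$u^{\mathsf T}P_{n+1}u+4\operatorname{tr}W_{n+1}\le\Phi_n+\rho v\,[\delta(4-t)+4\rho\delta^2].$$

The projection in (5) does not increase the distance to $\theta^*$ in the metric $P_{n+1}$. Since $P_{n+1}\succeq mI$, replacing $\theta_n$ by $\theta_{n+1}$ adds at most

$$2\alpha\delta\sigma\langle\xi,q-\mu\rangle+\alpha^2\delta^2\sigma^2\|\xi\|^2/m.$$

After division by $\rho v$, these are the last two terms of (10). □

**Lemma 2** *We have*

$$t\le(4\bar y+2\lambda)/\kappa,\qquad \bar y\le t+1+\lambda/\kappa,\tag{11}$$

$$\sqrt{Gt}\,E\{y\zeta\}\le-10\bar y/\kappa+5\lambda/\kappa^4+1.\tag{12}$$

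*For every nonnegative function $g$ of $\xi$, with $\|g\|_2=(Eg^2)^{1/2}$,*

$$E\{yg\}\le(4/\kappa)\,\bar y\,\|g\|_2,\qquad E\{y^2g\}\le H\bar y^2\|g\|_2.\tag{13}$$

*Finally, $p\ge\min\{\bar y/2,N\}$.*

**Proof:** By (9),

$$tv\le2S+2\|q-\beta\|^2\le\frac{4E\ell(z)+2\ell(q)}\kappa,$$

$$E\ell(z)\le\ell(\beta)+\|q-\beta\|^2+\|q-\mu\|^2+\frac{cv}2\le\frac{\ell(q)}\kappa+tv+v.$$

This proves (11).

Gaussian integration by parts gives $E\{\ell(z)\xi\}=\sigma E\nabla\ell(z)$. Hence

$$\sqrt{Gt}\,E\{y\zeta\}=\frac{10}{\kappa^2v}\,E\langle\nabla\ell(z),q-\mu\rangle.$$

Write $q-\mu=-(z-\beta)+(q-\beta+\sigma\xi)$. By A2 and (9),

$$\begin{aligned}
E\langle\nabla\ell(z),q-\mu\rangle
&\le-\kappa S+E\{\|z-\beta\|\,\|q-\beta+\sigma\xi\|\}\\
&\le-\frac{\kappa S}2+\frac{\|q-\beta\|^2+cv}{2\kappa}\\
&\le-\kappa\,(E\ell(z)-\ell(\beta))+\frac{\ell(q)-\ell(\beta)}{2\kappa^2}+\frac{cv}{2\kappa}.
\end{aligned}$$

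The coefficient of $\ell(\beta)\ge0$ is negative, so that term can be dropped. This proves (12).

For a scalar Gaussian variable $Z$ with any mean, expansion of the eighth moment gives $EZ^8\le105(EZ^2)^4$, so $\|Z^2\|_4\le4EZ^2$. Applying Minkowski's inequality to the coordinates of $z-\beta$, and then (9), we find

$$\|\ell(z)\|_4\le\ell(\beta)+2S\le(4/\kappa)E\ell(z).$$

Both parts of (13) follow by conditioning on $z$ and applying the Cauchy–Schwarz inequality, using A3 for the second.

For $a\ge0$ we have $(a-K)_+\le a^2/(4K)$. Thus for any $s\in[0,1]$,

$$p\ge E\min\{sy,K\}\ge s\bar y-\frac{s^2Ey^2}{4K}\ge s\bar y-\frac{s^2\bar y^2}{4N}.$$

Taking $s=\min\{1,2N/\bar y\}$ proves the last claim. □

**Lemma 3** *The quantity $\Delta=E\{\Phi_{n+1}-\Phi_n\}/(\rho v)$ satisfies $\Delta\le-\bar y+N\lambda/\kappa$.*

**Proof:** We have $E\delta=p-1$ and $\delta^2\le\hat y^2+1\le K\hat y+1$. The first two terms of (10) therefore have expectation at most $8p+t-pt-3$. Using $p\le\bar y$, (11), $\kappa\le1/2$, $E\zeta=0$, and $\rho G/4\le1$, we obtain

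$$\Delta\le\frac{8\bar y}\kappa+\frac{2\lambda}\kappa-2-pt+U+V,\tag{14}$$

where

$$U=\sqrt{Gt}\,E\{\hat y\zeta\},\qquad V=\frac G{4mK}E\{\hat y^2\|\xi\|^2\}.$$

We apply (13) with $g=|\zeta|$, $\zeta^2$, and $\|\xi\|^2$, whose $L^2$ norms are at most $1$, $\sqrt3$, and $\sqrt3\,m$.

*Case 1: $\bar y\le2N$.* Here $p\ge\bar y/2$. Since $y-\hat y\le y^2/(4K)$ and $G\bar y\le2N^2$, the effect of clipping on $U$ is at most

$$\sqrt{Gt}\,\frac{E\{y^2|\zeta|\}}{4K}\le\frac{\sqrt{Gt}\,\bar y^2}{4N}\le\frac{\sqrt2}4\sqrt{t\bar y}\;\bar y\le\frac{t\bar y}4+\frac{\bar y^2}8.$$

Also $V\le\sqrt3\,G\bar y^2/(4N)\le\bar y^2/8$. Substituting these bounds and (12) in (14) gives

$$\Delta\le-\frac{2\bar y}\kappa+\Big(\frac2\kappa+\frac5{\kappa^4}\Big)\lambda+\frac{\bar y}4(\bar y-t).$$

By (11), the last term is at most $\bar y/4+N\lambda/(2\kappa)$, and the claim follows.

*Case 2: $\bar y>2N$.* Here $p\ge N$. By the Cauchy–Schwarz inequality and (13),

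$$U\le\sqrt{Gt\,p\,E\{y\zeta^2\}}\le\sqrt{pt\cdot7G\bar y/\kappa}=\sqrt{pt\cdot N\bar y/8}\le\frac{pt}4+\frac{N\bar y}8.$$

Since $\hat y^2\le Ky$, we also have $V\le7G\bar y/(4\kappa)=N\bar y/32$. By (11), $t\ge\bar y/2-\lambda/\kappa$. Hence

$$\Delta\le\Big(\frac8\kappa+\frac{5N}{32}\Big)\bar y+\frac{2\lambda}\kappa-\frac{3N}4t
\le\Big(\frac8\kappa-\frac{7N}{32}\Big)\bar y+\Big(2+\frac{3N}4\Big)\frac\lambda\kappa,$$

which again gives the claim. □

**Proof of Theorem 1:** Multiplying Lemma 3 by $v_n$ gives, conditionally,

$$EY_n\le K\,E\{\Phi_n-\Phi_{n+1}\}+(N/\kappa)\,\ell_n(X_n\theta^*).$$

This also holds when $X_n=0$, since then $z_n=X_n\theta^*$. Each $\Phi_n$ is a bounded random variable, because $|\rho\delta_n|\le1$. Taking expectations and summing, with $\Phi_1\le m+\log d+4$ and $\Phi_{T+1}\ge0$, proves (7).

In a realizable task, (9) forces $\beta_n=X_n\theta^*$ and gives $E\|z_n-\beta_n\|^2\le(2/\kappa)EY_n$. Letting $T\to\infty$ proves (8). A nonnegative series with finite expectation converges with probability 1, so its terms tend to zero. □

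### B. Proofs of the lower bounds

We use two standard facts. First, for probability measures $\mathbb P,\mathbb Q$ and an event $B$, the data-processing inequality gives

$$\mathbb P(B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(B))}.\tag{15}$$

Second, let $\Lambda(a)$ be the law of $a\exp(Z-1/2)$, with $Z$ standard normal. It has mean $a$ and second moment at most $3a^2$, and $\mathrm{KL}(\Lambda(a)\|\Lambda(b))=\frac12\log^2(a/b)$.

In each proof the target is drawn at random. A lower bound on the average then holds for some fixed target.

**Proof of Theorem 2:** Let $k=d-1$, $\epsilon=k^{-1/2}$, and $\theta^*=\epsilon(s_1,\dots,s_k,0)$ with independent uniform signs $s_i$. Put $n_0=\lceil\sqrt{Tk}\rceil$ and $\sigma_0^2=c_1/n_0$, where $c_1\le1/4$ is a small absolute constant. For large $T$ we have $k\le n_0\le T/2$.

The environment computes $\theta_n$ and $\sigma_n$ from the past and chooses a unit input by the first rule that applies. Write $\mu=\theta_n^{\mathsf T}x_n$ and $\beta=\theta^{*\mathsf T}x_n$, and let $\mathbf e_i$ denote the coordinate vectors.

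1. If $\sigma_n>\sigma_0$, take $x_n=\mathbf e_d$.
2. If $|\theta_{n,i}|\le\epsilon/2$ for some $i\le k$, take $x_n=\mathbf e_i$ for the least such $i$, and set $w=\epsilon$.
3. Otherwise take $x_n=\epsilon(\operatorname{sign}\theta_{n,1},\dots,\operatorname{sign}\theta_{n,k},0)$, and set $w=\mu>1/2$.

Call a trial *exceptional* if rule 3 applies and $|\beta|>1/4$. Call the other trials under rules 2 and 3 *regular*. On a regular trial, $w\ge\epsilon$ and $w/2\le|\mu-\beta|\le3w/2$, and the environment uses

$$\ell_n(z)=\frac{w^2}8\Big(\frac{z-\beta}{\mu-\beta}\Big)^2.$$

On all other trials it uses $\ell_n(z)=(z-\beta)^2/2$. In every case $Y_n\sim\Lambda(\ell_n(z_n))$. The coefficient of $(z-\beta)^2$ always lies in $[1/18,1/2]$, so A1–A3 hold and the task is realizable.

Stop the process at the start of the first exceptional trial, after $n_0$ regular trials, or after $T$ trials, whichever comes first. Let $B$ be the event that it stops for the first reason. Let $\mathbb P$ be the joint law of the signs and the stopped history. Define $\mathbb Q$ in the same way, except that $Y_n\sim\Lambda(w^2/8)$ under rules 2 and 3.

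In the unstopped process defining $\mathbb Q$, the history is independent of the signs. Hoeffding's inequality therefore gives

$$\mathbb Q(B)\le2Te^{-k/32}\le e^{-k/64}.$$

Only regular trials contribute to $\mathrm{KL}(\mathbb P\|\mathbb Q)$. Each contributes $2E\log^2|1+a\xi|$, where $a=\sigma_n/(\mu-\beta)$ and $a^2\le4k\sigma_0^2\le1$. This contribution is $O(a^2)$. Indeed, where $|a\xi|\le1/2$ we have $\log^2|1+a\xi|\le4a^2\xi^2$. The complementary event has probability $O(a^4)$, and the fourth moment of $\log|1+a\xi|$ is bounded uniformly for $|a|\le1$, so the Cauchy–Schwarz inequality handles the remainder.

Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(c_1k)$. Choose $c_1$ so that this is at most $k/256$. By (15), $\mathbb P(B)\le1/2$ for large $T$.

Outside $B$, the first $T$ trials include either $n_0$ regular trials or at least $T/2$ trials under rule 1. The conditional expected shortfall is at least $1/(8k)$ on a regular trial and at least $\sigma_0^2/2$ under rule 1. Therefore

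$$E\sum_{n\le T}Y_n\ge\frac12\min\Big\{\frac{n_0}{8k},\frac{T\sigma_0^2}4\Big\}=\Omega\big(\sqrt{T/k}\big).\qquad□$$

**Proof of Proposition 1:** (a) Take $X_n=I$ and $\beta_n=s/\sqrt m$, with $s$ uniform on $\{-1,1\}^m$. Let $\ell_s(z)=\frac12\|z-s/\sqrt m\|^2$ and $Y_n\sim\Lambda(\ell_s(z_n))$. Put $T=\lfloor m^2/2048\rfloor$, and let $B$ be the event that $\ell_s(z_n)<1/4$ for some $n\le T$.

The probability of $B$ is unchanged if the observations are generated from $\tilde\ell_s=\max\{\ell_s,1/4\}$, so we bound it in that experiment. For every $s$,

$$\tilde\ell_s(z)\ge\max\{1/4,(\|z\|-1)^2/2\}\ge\|z\|/8.$$

Flipping $s_i$ changes $\tilde\ell_s(z)$ by at most $2|z_i|/\sqrt m$. The corresponding divergence for one observation is at most $128z_i^2/(m\|z\|^2)$, and is zero if $z=0$. Its sum over $i$ is at most $128/m$. Since the signs are independent, the mutual information between $s$ and the history $\mathcal H$ satisfies

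$$I(s;\mathcal H)\le\sum_iI(s_i;\mathcal H\mid s_j,\ j\ne i)\le128T/m\le m/16.$$

If $\ell_s(z)<1/4$, then $\langle z/\|z\|,s\rangle>\sqrt{m/2}$. Under the product of the marginal laws of $s$ and $\mathcal H$, Hoeffding's inequality thus bounds the probability of $B$ by $Te^{-m/4}$. By (15), $\Pr(B)\le1/2$ for large $m$. The total expected shortfall is at least $T/8$.

(b) Let $k=\lfloor\sqrt T\rfloor$ and $\epsilon=k^{-1/2}$. Present each of $\mathbf e_1,\dots,\mathbf e_k$ on $k$ consecutive trials, with independent uniform targets $\pm\epsilon$. Let $Y_n$ be Bernoulli with mean $g(z_n-\beta_n)$, where $g(u)=(1-e^{-u^2})/8$. Then A2 holds with $\kappa=e^{-9}/8$.

The function $\sqrt g$ has Lipschitz constant at most $1/\sqrt8$, and $g\le1/2$. For any output, the observation laws under the two targets therefore have Hellinger affinity at least $1-\epsilon^2/2$. Throughout a block, the two laws of the history have affinity at least $(1-\epsilon^2/2)^k\ge1/2$, and hence overlap at least $1/8$. Every output has mean shortfall at least $g(\epsilon)\ge\epsilon^2/16$ under one of the two targets. Each of the $k^2$ trials thus costs at least $\epsilon^2/256$ on average, for a total of $k/256$. □

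### C. Proof of Theorem 3

An *expert* is a rule that maps $x_1,\dots,x_n$ to a prediction in $[0,1]$. The following construction is due to Rakhlin, Sridharan, and Tewari [13], following Ben-David, Pál, and Shalev-Shwartz [3]. We include it because we need its last assertion.

**Lemma 4** *Let $1/\epsilon$ be an integer and $k=\min\{T,\operatorname{fat}_\epsilon(F)\}$. There is a family of at most $(1+T/\epsilon)^k$ experts with the following property. For every $f\in F$ and every input sequence, one of them, called* faithful, *predicts within $2\epsilon$ of $f(x_n)$ on all $T$ trials. Its first $n$ predictions depend only on $f$ and $x_1,\dots,x_n$.*

**Proof:** Divide $[0,1]$ into cells of length $\epsilon$. An expert is specified by at most $k$ distinct trials and a cell for each. On a listed trial it predicts the midpoint of the listed cell. If $k=T$, the faithful expert lists the correct cell on every trial.

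Otherwise each expert keeps a set $V$, initially $F$. On a listed trial it restricts $V$ to the functions whose current value lies in the listed cell. On any other trial it predicts the midpoint of the first cell for which this restriction would preserve $\operatorname{fat}_\epsilon(V)$, or 0 if there is none.

Two such cells must be adjacent, since otherwise their shattered trees could be joined under a new root. So whenever this prediction would miss $f(x_n)$ by more than $2\epsilon$, restriction to the correct cell lowers the dimension. The faithful expert lists exactly those trials, with their correct cells. Since $f$ remains in $V$, there are at most $k$ of them. □

**Proof of Theorem 3:** For the first inequality, follow a uniformly random path in an $\epsilon$-shattered tree of depth $\min\{T,\operatorname{fat}_\epsilon(F)\}$. At a node $(x,s)$, present $x$. Use the deterministic shortfall $(s+\epsilon/2-z)_+^\gamma$ for a right turn and $(z-s+\epsilon/2)_+^\gamma$ for a left turn. After the path ends, use zero shortfall. B1 and B2 hold for the function associated with the path. At each node, every output has expected shortfall at least $(\epsilon/2)^\gamma\ge\epsilon^\gamma/4$. This proves the first inequality, and the second is immediate.

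For the third, we combine experts at several scales, as in chaining [9], and let experts abstain, as in [8]. Put

$$J=\lceil\log_2T\rceil,\qquad \epsilon_j=2^{-j},\qquad \tau=\frac1{6J},\qquad \eta=2^{-13}\tau.$$

For $0\le j<J$, level $j$ holds the family $\mathcal E_j$ of Lemma 4 with $\epsilon=\epsilon_j/64$. Its faithful expert has error at most $\epsilon_j/32$. Every expert starts with weight 1.

*Choosing the output.* On each trial, start from the center $\mu_0=1/2$ and visit the levels in order.

1. An expert at level $j$ is *awake* if its prediction is within $\epsilon_j$ of $\mu_j$. If none is awake, output $\mu_j$ and stop. Otherwise let $\pi_j$ be the normalized weights of the awake experts.
2. Let $a_j$ be the smallest number such that the set $L_j$ of awake experts predicting at most $a_j$ has mass at least $\tau$. Let $b_j$ be the largest number such that the set $U_j$ of awake experts predicting at least $b_j$ has mass at least $\tau$. The *core* $[a_j,b_j]$ has mass at least $1-2\tau$.
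3. If $b_j-a_j\le\epsilon_j/4$, call the level *settled*, put $\mu_{j+1}=(a_j+b_j)/2$, and continue.
4. Otherwise call it the *search level*. Draw a uniform sign $\xi$, output $z=(a_j+b_j)/2+\epsilon_j\xi/16$, and stop.

If all levels are settled, output $\mu_J$.

*Updating the weights.* Let $y_j=\min\{1,Y/(16\epsilon_j^\gamma)\}$. At a settled level, give the penalty $g=\eta y_j$ to the awake experts in the core. At the search level, give the penalties

$$g=\frac{\eta y_j(1-63\xi)}{\pi_j(L_j)}\ \text{ on }L_j,\qquad g=\frac{\eta y_j(1+63\xi)}{\pi_j(U_j)}\ \text{ on }U_j.$$

Other awake experts receive $g=0$. At each of these levels, multiply the weight of every awake expert by $e^{-g}/E_{\pi_j}e^{-g}$. All other weights stay fixed.

This conserves the total weight at each level. Since $|g|\le1$, an awake expert with penalty $g^*$ gains at least

$$E_{\pi_j}g-E_{\pi_j}g^2-g^*\tag{16}$$

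in log weight.

*The potential.* Let $w_j$ be the current weight of the faithful expert at level $j$, and put

$$\Psi=16\sum_{j<J}\epsilon_j^\gamma\log w_j.$$

By the last assertion of Lemma 4, $\Psi$ is determined by $f$ and the past, even if the inputs are chosen adaptively. It starts at zero. Since $w_j\le|\mathcal E_j|$ and $\epsilon_j\ge1/T$ for $j<J$, it always satisfies

$$\Psi\le16\cdot64^2\,J\,D_T(F)\log(1+64T^2).\tag{17}$$

Condition on everything determined before $\xi$ is drawn. Only visited levels whose faithful expert is awake can change $\Psi$. At such a level, $|z-\mu_j|\le\sum_{i\ge j}\epsilon_i\le2\epsilon_j$, so $|z-\beta|\le4\epsilon_j$. By B2 there is no clipping, and $16\epsilon_j^\gamma y_j=Y$.

If the level is settled, (16) and $\eta\le\tau$ show that it contributes at least

$$\eta Y\big(\mathbf 1\{\text{the faithful expert is outside the core}\}-3\tau\big).\tag{18}$$

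If it is the search level, then

$$E_{\pi_j}g=2\eta y_j,\qquad E_{\pi_j}g^2\le2\cdot64^2\eta^2y_j/\tau=\eta y_j.$$

We claim that the faithful expert's expected penalty at this level is at most zero. Suppose it lies in $L_j$, and let $z_-<z_+$ be the two possible outputs. Then $\beta\le a_j+\epsilon_j/32<z_-$, while $z_+-z_-=\epsilon_j/8$ and $z_+-\beta\le4\epsilon_j$. Convexity and $\ell(\beta)=0$ give $\ell(z_-)\le\frac{31}{32}\ell(z_+)$. Hence

$$E\{Y(1-63\xi)\}=32\,\ell(z_-)-31\,\ell(z_+)\le0.$$

The case of $U_j$ is symmetric, and in the remaining case the penalty is zero. By (16), the search level therefore contributes at least $\eta EY$ in expectation.

Let $\chi=1$ if a faithful expert is awake at the search level, or is awake and outside the core at some settled level. Otherwise let $\chi=0$. This value is determined before $\xi$ is drawn. Adding the contributions, with (18) and $3\tau J=1/2$, gives

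$$E\{\Delta\Psi\}\ge\eta\,(\chi-\tfrac12)\,EY.\tag{19}$$

Suppose $\chi=0$. The faithful expert at level 0 is awake. Whenever the faithful expert at a visited level $j$ is awake, that level must be settled and the expert must be in its core. Then $|\beta-\mu_{j+1}|\le\epsilon_j/8+\epsilon_j/32$, so the faithful expert at the next level is also awake. By induction, all levels are settled and $|z-\beta|\le\epsilon_J\le1/T$. Thus $Y\le1/T$.

For either value of $\chi$, (19) now gives

$$E\{\Delta\Psi\}\ge\eta\,\big(\tfrac12EY-1/T\big).$$

Summing over the $T$ trials and using (17), with $1/\eta=6\cdot2^{13}J$, we obtain

$$E\sum_{n=1}^TY_n\le2+C\,D_T(F)\log^3T.\qquad□$$
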